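\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{{\bf x}}
\newcommand{\bX}{{\bf X}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\cE}{{\cal E}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cN}{{\cal N}}
\newcommand{\hg}{\widehat g}

\begin{document}
\title{\bf Exact adaptive minimax rates for $l_1$-regularized deep neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a fully-connected ReLU network whose $l$-th layer is scaled by $1/l$, trained with the ordinary Lasso penalty and one universal tuning parameter. With no restricted eigenvalue condition, it attains the minimax rate without log-factors simultaneously over H\"older, Sobolev, Besov, piecewise smooth and composition structured classes. No other scaling $l^{-\alpha}$, $\alpha\ge0$, does so. A convolutional version also competes, at the optimal price, with sparse networks of logarithmic depth. The upper bounds extend to classification.
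\end{abstract}

\section{Introduction}
A penalty on the $l_1$-norm of the weights is among the simplest ways to control a deep neural network (DNN). It is convex and replaces a search over architectures by the choice of one number. This paper asks whether anything has to be lost statistically in exchange.

Let $(\bX_1,Y_1),\ldots,(\bX_n,Y_n)$ be independent copies of $(\bX,Y)$, where $\bX\in\mathbb R^d$ has distribution $\mP_X$. For a loss $\ell$, let $g^*$ minimize the risk $\mE\ell(Y,g(\bX))$ and let $\cE(g)$ be the excess of the risk of $g$ over that of $g^*$. Given a network $g_\Theta$ with weights $\Theta$, the Lasso DNN estimator is $\hg=g_{\widehat\Theta}$, where
\begin{equation}\label{eq:lasso}
\widehat\Theta\in\arg\min_\Theta\ \frac1n\sum_{i=1}^n\ell(Y_i,g_\Theta(\bX_i))+\lambda\|\Theta\|_1 .
\end{equation}

Abramovich (2023) studied (\ref{eq:lasso}) with $\ln n$ layers, $n$ weights and $\lambda\asymp\sqrt{\ln n/n}$. His main theorem bounds the quadratic risk by a multiple of
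\begin{equation}\label{eq:old}
\epsilon^2+\frac{S}{\kappa(S)}\,\frac{\ln n}{n}
\end{equation}
when $g^*$ is $\epsilon$-close to a network with $S$ nonzero weights. Treating $\kappa(S)$ as a constant, he deduces rates within log-factors of the minimax ones for five families of function classes. Here $\kappa(S)$ is the infimum of $\|g_{\Theta_2}-g_{\Theta_1}\|^2_{L_2(\mP_X)}/\|\Theta_2-\Theta_1\|_2^2$ over distinct pairs with $\|\Theta_2-\Theta_1\|_1\le10\sqrt S\|\Theta_2-\Theta_1\|_2$, and it is assumed to be positive (the GSRE condition). This condition cannot hold: if $\Theta_1=0$ and $\Theta_2$ has a single nonzero weight, placed in the first layer, both networks vanish and $\kappa(S)=0$.

Other results avoid such a condition but give up something else. Taheri {\em et al.} (2021) obtained the slow rate $n^{-1/2}$ for $l_1$-regularization. Zhang and Wang (2023) came close to the minimax rates over Besov classes by weight decay in parallel networks, with $\lambda$ tuned to the class. The estimator of Ohn and Kim (2022) is adaptive, but its penalty is nonconvex and its rates contain log-factors. Log-factors were removed by Liu {\em et al.} (2022) for a network imitating a spline estimator. For empirical risk minimization they were removed by Ou and B\"olcskei (2024) on univariate Lipschitz balls and by Nagler (2026) on all H\"older balls, with the size of the network chosen from the smoothness. The recent bounds for composition classes (Nagler and Langer, 2026; Yang and Fan, 2026) still contain them.

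We remove the GSRE condition and the log-factors together, while keeping the convex penalty and adaptivity. To this end we change the network in (\ref{eq:lasso}). It is deeper, its output is read from all layers and, most importantly, its $l$-th layer is divided by $l$. With this scaling $\|\Theta\|_1$ acts as a code length up to a {\em constant} factor. Thus (\ref{eq:lasso}) inherits the guarantees of complexity regularization (Barron, 1991; Barron and Cover, 1991). Related links between weight norms and description length appear in Jacot (2025), for a nonconvex weighted norm and up to a power, and in Mu\c{s}at (2026), for looped networks with constant-precision weights. Our weights are unrestricted real numbers.

Section \ref{sec:est} defines the estimators. Section \ref{sec:reg} gives the risk bounds for regression, derives the exact rates and shows that the scaling is necessary. Section \ref{sec:class} treats classification and Section \ref{sec:remarks} lists what remains open. The proofs are collected in the Appendix.

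\section{$l_1$-regularized learning with scaled layers}\label{sec:est}
We write $\sigma(x)=x_+$, $[\cdot]_F$ for coordinatewise truncation to $[-F,F]$, and $\|\cdot\|_1$ for the sum of the absolute values of all entries of an array. Networks have $K$ outputs, with $K=1$ in regression. Let $N=2^J$ be the smallest power of two with $N\ge\max(n,d,K)$.

\paragraph{Fully-connected network.} Let $d$ and $K$ be fixed. Take any depth $L\ge\sqrt n$ and any width $m_0\le m\le n$, where $m_0=m_0(d,K)$ is a sufficiently large constant. Put $h_0=(\bx,1,0,\ldots,0)\in\mathbb R^m$ and
\begin{equation}\label{eq:fc}
h_l=\sigma\big(l^{-1}W_lh_{l-1}\big),\qquad g_\Theta(\bx)=\Big[\sum_{l=1}^LA_lh_l\Big]_F ,
\end{equation}
where $\Theta$ consists of all $W_l\in\mathbb R^{m\times m}$ and $A_l\in\mathbb R^{K\times m}$.

\paragraph{Convolutional network.} Let $d,K\le n^{c_0}$ for a constant $c_0\ge1$, let $L\ge\sqrt n$, and let $m$ be a sufficiently large absolute constant. We use $3\times3$ dilated filters (Yu and Koltun, 2016) on the periodic grid $\{0,\ldots,N-1\}^2$. At the site $t=(u,v)$ put $h_0(t)=(x_{u+1},1,u/N,v/N,0,\ldots,0)\in\mathbb R^m$, with $x_j=0$ for $j>d$, and
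\begin{equation}\label{eq:cnn}
h_l(t)=\sigma\Big(l^{-1}\!\!\sum_{e\in\{-1,0,1\}^2}\!\!W_{l,e}\,h_{l-1}(t+2^{\,l\bmod J}e)\Big),\qquad
g_{\Theta k}(\bx)=\Big[\sum_{l=1}^LA_lh_l(k-1,0)\Big]_F ,
\end{equation}
where $W_{l,e}\in\mathbb R^{m\times m}$ and $A_l\in\mathbb R^{1\times m}$.

\medskip
In both cases $\widehat\Theta$ is any measurable minimizer of (\ref{eq:lasso}), with no constraints on $\Theta$ and with
\begin{equation}\label{eq:lambda}
\lambda=C_0\,m^2/n .
\end{equation}
Equivalently, one may leave the layers unscaled and give the $l$-th weight matrix the tuning parameter $C_0m^2l/n$. This is proportional to the number of weights up to that layer.

\begin{assumption}\label{as}
$\mE X_j^2\le1$ for all $j$, and every component of $g^*$ is bounded in absolute value by $F$.
\end{assumption}

\section{Nonparametric regression}\label{sec:reg}
Let $Y=g^*(\bX)+\xi$, where $\mE(e^{t\xi}|\bX)\le e^{\nu^2t^2/2}$ for all real $t$, and let $\ell$ be the quadratic loss. Then $\cE(g)=\|g-g^*\|^2_{L_2(\mP_X)}$. Constants may depend on $F,\nu,C_0$, on $d,K$ for (\ref{eq:fc}) and on $c_0$ for (\ref{eq:cnn}). In the upper bounds they never depend on $n$, $m$ or $L$.

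\subsection{Generalization error bound}
We measure the complexity of $g^*$ by the number of bits from which it can be evaluated. Fix an integer precision $b>J$. A {\em number} is a multiple of $2^{-b}$ in $[-2^b,2^b)$, written with $2b+1$ bits. The features are rounded to $\widetilde X_j=2^{-b}\lfloor2^bX_j+\zeta\rfloor$, where $\zeta$ is uniform on $[0,1)$ and independent of $\bX$. A {\em table} is a binary string $w=w_0w_1\ldots$ of length $|w|\le N$, continued by zeros.

A {\em decoder of order $T>b$} works on words of $T$ bits for at most $T$ rounds. Each round has its own Boolean circuit with at most $T$ NAND gates. The first $J$ bits of a word are called its address. There are two types of decoders.
\begin{itemize}
\item A {\em sequential} decoder has one word, initially containing $\widetilde\bX$. In round $i$ it reads $T$ consecutive bits of a prescribed table $w^{(i)}$, starting from the address. The circuit computes the new word from these bits and the old word. The {\em length} of the decoder is $B=(\sum_i|w^{(i)}|^{1/2})^2$. Its outputs $f_1,\ldots,f_K$ are the first $K$ numbers in the final word.
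\item A {\em parallel} decoder has one table $w$, of length $B=|w|$, and $N$ words. Word $u$ initially contains $(u,w_u,\widetilde X_{u+1})$. In each round the same circuit is applied to every word together with the word to which its address points, and gives the new word. The output $f_k$ is the first number in the final word $k-1$.
\end{itemize}
We say that $g^*$ has an {\em $(\epsilon,B,T)$-code} if some decoder of length at most $B$ and order at most $T$ satisfies
$$
\frac1K\sum_{k=1}^K\mE\Big\{(f_k(\widetilde\bX)-g^*_k(\bX))^2\,I(\|\bX\|_\infty\le N)\Big\}\le\epsilon^2 .
$$
Codes are used only in the analysis. In all our applications $T$ is a power of $\ln n$.

\begin{theorem}\label{th:main}
Let Assumption \ref{as} hold and let $C_0$ in (\ref{eq:lambda}) be a sufficiently large constant. For either network,
\begin{equation}\label{eq:oracle}
\mE\,\cE(\hg)\le2\inf_\Theta\big\{\cE(g_\Theta)+\lambda\|\Theta\|_1\big\}+C\frac{m^2\ln^2n}{n}.
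\end{equation}
If $g^*$ has an $(\epsilon,B,T)$-code, sequential for (\ref{eq:fc}) or parallel for (\ref{eq:cnn}), then
\begin{equation}\label{eq:main}
\mE\,\cE(\hg)\le C\Big(\epsilon^2+\frac Bn+\frac{m^2T^6}{n}\Big).
\end{equation}
\end{theorem}

The point of (\ref{eq:main}) is that $B/n$ is multiplied only by a constant. The width and all logarithms are confined to the last, additive term.

A sparse network is a particular parallel code, which leads to an unconditional form of (\ref{eq:old}). Let $\cF(L_0,S)$ be the set of ordinary ReLU networks of arbitrary widths with at most $L_0$ layers and at most $S$ nonzero weights and biases, each bounded by $n^{c_0}$ in absolute value.

\begin{theorem}\label{th:sparse}
{\rm(a)} Under the conditions of Theorem \ref{th:main}, the convolutional estimator satisfies, for all $S$, $L_0\le c_0\ln n$ and $g\in\cF(L_0,S)$,
\begin{equation}\label{eq:sparse}
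\mE\,\cE(\hg)\le C\Big(\frac1K\sum_{k=1}^K\|g_k-g_k^*\|^2_{L_2(\mP_X)}+\frac{SL_0\ln n}{n}+\frac{\ln^cn}{n}\Big),
\end{equation}
where $c$ is an absolute constant. If the weights and biases of $g$ have at most $c_0\ln n$ binary digits after the point, the factor $L_0$ can be dropped.

{\rm(b)} Let $d=1$, $\xi\sim N(0,\nu^2)$ and $n^\gamma\le S\le n^{1-\gamma}$ for a fixed $\gamma>0$. For large $n$ there is a design on $[0,1]$ with density at most $2$ for which the minimax risk over $\{g\in\cF(\ln n,S):|g|\le F\}$ is at least a positive constant times $S\ln^2n/n$.
\end{theorem}

Thus for weights of logarithmic precision we get (\ref{eq:old}) with $\kappa=1$, up to the additive term. For real weights and $L_0\asymp\ln n$ there is one more logarithm, and by (b) no estimator avoids it.

\subsection{Adaptive minimaxity}\label{sec:adapt}
Let $\bX\in[0,1]^d$ with $d$ fixed. All classes below have fixed parameters and radii, on which the constants may now depend, and are intersected with $\{|g|\le F\}$.

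\begin{theorem}\label{th:rates}
Let $\cal G$ be a class in Table \ref{tab} with exponent $\tau$. For the Sobolev, Besov and piecewise smooth classes assume that $\mP_X$ has a bounded density. For the others $\mP_X$ is arbitrary. Let $m\le n^\gamma$ for some $\gamma<\tau/(2\tau+4)$. Then both estimators of Theorem \ref{th:main} satisfy
$$
\sup_{g^*\in\cal G}\mE\|\hg-g^*\|^2_{L_2(\mP_X)}\le Cn^{-\frac2{2+\tau}} .
$$
In particular, if $m=n^{o(1)}$, one estimator attains all these rates simultaneously.
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
Class & $\tau$ & Quadratic risk\\
\hline
H\"older, Sobolev, Besov & $d/s$ & $n^{-2s/(2s+d)}$\\
piecewise smooth & $\max(d/s,\,2(d-1)/\beta)$ & $\max(n^{-2s/(2s+d)},\,n^{-\beta/(\beta+d-1)})$\\
composition structured & $\max_lt_l/s_l^*$ & $\max_ln^{-2s_l^*/(2s_l^*+t_l)}$\\
\hline
\end{tabular}
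\caption{Rates in Theorem \ref{th:rates}. Each is smaller by $\ln^2n$ than its counterpart in Abramovich (2023).}\label{tab}
\end{table}

We now specify the classes. The lower bounds quoted are for Gaussian noise and uniform design.

\subsubsection{H\"older, Sobolev and Besov classes}
We allow balls of $C^s$, $s>0$, and balls of $W^{s,p}$ and $B^s_{p,q}$ with $p,q\ge1$ and $s/d>(1/p-1/2)_+$. The rate $n^{-2s/(2s+d)}$ is minimax (Stone, 1982; Donoho and Johnstone, 1998). The range includes the spatially inhomogeneous case $p<2$, where linear estimators are slower.

\subsubsection{Piecewise smooth functions}
Let $d\ge2$ and $g^*=\sum_{i=1}^Mg_iI_{R_i}$, where the $g_i$ lie in a ball of $C^s$. Each $R_i$ is a Boolean combination of a bounded number of sets $\{\bx:x_j\le\psi(\bx_{-j})\}$ with $\psi$ in a ball of $C^\beta([0,1]^{d-1})$. The rate matches the lower bound of Imaizumi and Fukumizu (2022).

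\subsubsection{Composition structured functions}
Let $g^*=g_q\circ\cdots\circ g_1$, where the $g_l$ map boxes to boxes, and each component of $g_l$ depends on $t_l$ variables and lies in a ball of $C^{s_l}$. Put $s_l^*=s_l\prod_{l'>l}\min(s_{l'},1)$. The rate matches the lower bound of Schmidt-Hieber (2020, Theorem 3), which holds when no $t_l$ exceeds the dimension of an earlier box.

\subsubsection{Analytic functions}\label{sec:analytic}
Suppose $g^*$ extends to a holomorphic function, bounded by a fixed constant, on a fixed complex neighborhood of the cube. The risk is then $O(m^2(\ln n)^{c(d)}/n)$ for (\ref{eq:fc}), and $O((\ln n)^{\max(d+1,c)}/n)$ with an absolute $c$ for (\ref{eq:cnn}). For this class we do not reach the minimax rate $(\ln n)^d/n$ (see Lai {\em et al.}, 2026). The exponent $d+2$ stated under GSRE is improved only for large $d$.

\subsection{Necessity of the scaling}
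\begin{theorem}\label{th:nec}
Let $d=1$, $\xi\sim N(0,\nu^2)$ and let $m\ge m_0$ be fixed. Replace $l^{-1}$ in (\ref{eq:fc}) by $l^{-\alpha}$, $\alpha\ge0$, and use any deterministic $\lambda_n>0$. If the risk is $O(n^{-2s/(2s+1)})$ uniformly over a ball of $C^s$ and over all designs on $[0,1]$, then
$$
\lambda_n\asymp n^{-1+\frac{1-\alpha}{4s+2}} .
$$
\end{theorem}
By Theorems \ref{th:rates} and \ref{th:nec}, one sequence $\lambda_n$ can serve two different values of $s$ if and only if $\alpha=1$, and then necessarily $\lambda_n\asymp1/n$. In particular, the unscaled network cannot adapt with any deterministic tuning.

\section{Classification}\label{sec:class}
We treat binary and multiclass problems together. Let $P(Y=k|\bX=\bx)=e^{g_k^*(\bx)}/\sum_{k'}e^{g^*_{k'}(\bx)}$, $k=1,\ldots,K$, and use the loss $\ell(y,g)=\ln\sum_ke^{g_k}-g_y$ in (\ref{eq:lasso}). Let $\widehat\eta=\arg\max_k\hg_k$ and let $\eta^*$ be the Bayes classifier.

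\begin{theorem}\label{th:class}
Under Assumption \ref{as}, with $C_0$ sufficiently large, Theorems \ref{th:main} and \ref{th:sparse}(a) hold for the logistic excess risk $\cE$. Moreover,
$$
P(Y\ne\widehat\eta(\bX))-P(Y\ne\eta^*(\bX))\le\sqrt{2\,\mE\,\cE(\hg)} .
$$
If $K$ is fixed and all $g_k^*$ belong to a class in Table \ref{tab}, then under the conditions of Theorem \ref{th:rates} the right-hand side is $O(n^{-1/(2+\tau)})$.
\end{theorem}
For H\"older, Sobolev and Besov classes this is the exact minimax rate (Yang, 1999). For the convolutional network the constants do not depend on $K$. So when one network with $S$ weights approximates every logit within $\epsilon$, the misclassification bound does not contain the factor $\sqrt{K-1}$ of Abramovich (2023, Theorem 3). Of course, $S$ itself may grow with $K$.

\section{Concluding remarks and open problems}\label{sec:remarks}
\subsection{Other types of sparsity}
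For fixed $m$, the group Lasso penalties for node and layer sparsity and the sparse group Lasso, applied to all $W_l$ and $A_l$, lie between two constant multiples of $\|\Theta\|_1$. The proofs use nothing else about the penalty. Hence all the rates hold for these penalties too.

\subsection{Limitations}
We make no claim for the original architecture with $\ln n$ layers. Theorem \ref{th:sparse}(a) is proved only for the convolutional network and for competitors with polynomially bounded weights. The exact rate for analytic functions remains open for our estimators. Finally, the results concern global minimizers of (\ref{eq:lasso}), and the networks built in the proofs use weights of high precision. We do not know whether a gradient method can achieve the same rates.

\section*{Appendix}
The letters $C,c$ denote positive constants that may change from line to line, and $\mP_n$ is the empirical mean. For use in Theorem \ref{th:nec}, the first two subsections allow the scaling $l^{-\alpha}$ with any fixed $\alpha\ge0$.

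\subsection*{Entropy of $l_1$-balls}
\begin{lemma}\label{lem:entropy}
For every $R\ge1$ there is a set $\cN_R$ of networks with
$$
\ln|\cN_R|\le Cm^2\big(R^{2/(1+\alpha)}+\ln^2n\big)
$$
such that each $g_\Theta$ with $\|\Theta\|_1\le R$ is within $1/n$ of a member of $\cN_R$, uniformly over the outputs and over $\|\bx\|_\infty\le N^2$.
\end{lemma}
\begin{proof}
Put $\varrho=R^{1/(1+\alpha)}$, and for (\ref{eq:cnn}) let $W_l=(W_{l,e})_e$. Layer $l$ maps zero to zero and is Lipschitz in the sup-norm with constant $\|W_l\|_1/l^\alpha$. For any set $I$ of $k$ layers, the arithmetic-geometric mean inequality gives
$$
\prod_{l\in I}\frac{\|W_l\|_1}{l^\alpha}\le\frac{(R/k)^k}{(k!)^\alpha}\le\Big(\frac{\varrho^k}{k!}\Big)^{1+\alpha}.
$$
This is always at most $\Lambda=e^{(1+\alpha)\varrho}$, and it is at most $e^{-k}$ if $k\ge e^2\varrho$. Let $D=\lceil e^2\varrho+\ln(2nRN^2)\rceil$. Since $\|h_0\|_\infty\le N^2$, deleting all layers beyond $D$ changes the output by at most $RN^2e^{-D}\le1/(2n)$.

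At most $10m^2D$ weights remain. Round them towards zero to multiples of $\delta$, which increases no norm. Replacing one layer at a time, we see that $h_l$ changes by at most $9m^2\delta l\Lambda N^2$. Also $\|h_l\|_\infty\le\Lambda N^2$. So the output changes by at most $10m^2RD\Lambda N^2\delta$. Choose $\delta$ to make this equal to $1/(2n)$. Each rounded weight takes at most $2R/\delta+1\le e^{CD}$ values, whence $\ln|\cN_R|\le Cm^2D^2$.
\end{proof}

\subsection*{Representing codes by networks}
Call a sequence of $D$ unscaled layers, each with weights $V_l$ of $l_1$-norm at most $C$, a {\em program} of length $D$. If $D\le L$, we implement it by taking $W_l=l^\alpha V_l$, reading the result through $A_D$, and setting all other weights to zero. Then
\begin{equation}\label{eq:cost}
\|\Theta\|_1\le CD^{1+\alpha}.
\end{equation}
Our programs use a bounded number of real {\em registers}, one of which holds the constant $1$. A register $r$ is kept in two channels as $(\sigma(r),\sigma(-r))$. We take $m\ge16$ so large that the registers occupy at most half of the channels. One layer can replace a register by a linear combination of registers with bounded coefficients, or by the positive part of such a combination, and copy the rest. Multiplication by $2^{\pm k}$ takes $k$ layers. In (\ref{eq:cnn}) these operations use only $W_{l,0}$ and act at all sites at once. We need three standard devices.

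\smallskip\noindent{\em Strings} (Siegelmann and Sontag, 1995). Store $w$ as $y=\langle w\rangle=\sum_{i\ge0}2w_i3^{-i-1}\in[0,1]$. Its first bit is $w_0=\sigma(3y-1)-\sigma(3y-2)$. Removing this bit gives $3y-2w_0$, and prepending a bit $e$ gives $(y+2e)/3$. Each operation takes $O(1)$ layers. So the $i$-th bit can be fetched from a copy in $O(i+1)$ layers, and $k$ bits can be converted into the integer they represent in $O(k)$ layers.

\smallskip\noindent{\em Circuits.} The NAND of bits $e,e'$ is $1-\sigma(e+e'-1)$. Keeping the inputs and the gate values as strings, we evaluate a circuit with $O(T)$ inputs, gates and outputs in $O(T^2)$ layers.

\smallskip\noindent{\em Digits.} Let $z\in[0,2^k)$ have fractional part at most $1-N^{-2}$. For $i=k-1,\ldots,0$ compute
$$
e=I(z\ge2^i)=\sigma\big(N^2(z-2^i)+1\big)-\sigma\big(N^2(z-2^i)\big)
$$
and replace $z$ by $z-2^ie$. This yields the binary digits of $\lfloor z\rfloor$ in $O(k(k+J))$ layers.

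\smallskip
The next lemma is a form of bit extraction (Bartlett {\em et al.}, 2019; Yarotsky, 2018; Lu {\em et al.}, 2021). What matters here is that every layer has bounded $l_1$-norm, however large $m$ is.

\begin{lemma}\label{lem:table}
For every table $w$ there is a program of length $O(\sqrt{|w|}/m+J^2)$ that maps each integer $0\le z<N$ to $\langle w_zw_{z+1}\ldots\rangle$.
\end{lemma}
\begin{proof}
Let $\mu$ be the power of two in $(m/32,m/16]$, and let $q\ge1$ be the least power of two with $q^2\mu^2\ge|w|$. From the digits of $z$ compute, in $O(J^2)$ layers, the integers in
$$
z=q(\mu^2k+\mu i+j)+r,\qquad 0\le i,j<\mu,\quad0\le r<q .
$$
Let $y_{kij}\in[0,1]$ store the suffix of $w$ starting at $q(\mu^2k+\mu i+j)$. It is zero for $k\ge q$. Therefore
$$
y_{kij}=\sum_{k'=0}^{q-1}\ \sum_{j'=0}^{\mu-1}\sigma\Big(\sum_{i'=0}^{\mu-1}y_{k'i'j'}\,\sigma(1-|i-i'|)-|j-j'|-|k-k'|\Big).
$$
Process $k'=0,\ldots,q-1$ in turn, keeping $k-k'$ in a register. For a given $k'$, the sum over $j'$ is a network in the inputs $(i,j,k-k',1)$ with three hidden layers:
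\begin{enumerate}
\item $\sigma(\pm(i-i'))$, $\sigma(\pm(j-j'))$, $\sigma(\pm(k-k'))$ and $1$;
\item $\sigma(1-|i-i'|)$ and $|j-j'|+|k-k'|$;
\item the $\mu$ summands.
\end{enumerate}
Its width is at most $4\mu+3\le m/2$, so it fits in the free channels. Each of its four weight matrices has $l_1$-norm $O(\mu^2)$. Divide each of them by $\mu^2$. The norms become bounded and, by homogeneity, the output is divided by $\mu^8$. Accumulate these outputs in a register and double it $8\log_2\mu=O(J)$ times at the end. This gives $y=y_{kij}$ in $O(q+J)$ layers.

It remains to remove $r$ bits. Repeat the following $q$ times. Compute $e=I(r\ge1)=\sigma(r)-\sigma(r-1)$ and the string $y'$ obtained from $y$ by removing one bit. Then replace $y$ by $\sigma(y'+e-1)+\sigma(y-e)$ and $r$ by $r-e$. Since $q\le2\sqrt{|w|}/\mu+1$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:sim}
Let Assumption \ref{as} hold and let $g^*$ have an $(\epsilon,B,T)$-code, sequential for (\ref{eq:fc}) or parallel for (\ref{eq:cnn}). There is a program of length $D\le C(\sqrt B/m+T^3)$ whose truncated output $g$ satisfies $K^{-1}\sum_k\|g_k-g_k^*\|^2_{L_2(\mP_X)}\le\epsilon^2+8F^2/n$.
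\end{lemma}
\begin{proof}
For a given $\zeta$, obtain the bits of $\widetilde X_j$ as the digits of $2^b(X_j+2^b)+\zeta$, in $O(T^2)$ layers. This succeeds unless $\|\bX\|_\infty>N$ or one of at most $N$ fractional parts exceeds $1-N^{-2}$. Over $(\bX,\zeta)$, the probability of failure is at most $d/N^2+1/N\le2/n$. We show that otherwise the decoder is reproduced exactly.

{\em Sequential decoder.} Keep the word as a string. Round $i$ consists of converting the address to an integer, applying Lemma \ref{lem:table} to $w^{(i)}$ and evaluating the circuit. It takes $O(|w^{(i)}|^{1/2}/m+T^2)$ layers. Sum over $i$.

{\em Parallel decoder.} Keep word $u$ as a string $y(u)$ at all sites $(u,v)$. The integers $u,v$ are recovered from $h_0$ by doubling. One application of Lemma \ref{lem:table} with $z=u$ gives $w_u$ at all sites, so the initial words take $O(\sqrt B/m+T^2)$ layers.

Any $J$ consecutive layers use each of the dilations $1,2,\ldots,2^{J-1}$ once. Performing $r(t)\leftarrow r(t)+r(t+2^{\,l\bmod J}e)$ in these layers therefore replaces a register by its sum over $u$ if $e=(1,0)$, or over $v$ if $e=(0,1)$. Let $\pi(u)$ be the address of word $u$. Since $0\le y\le1$,
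$$
y(v)=\sum_u\sigma\big(y(u)-|u-v|\big),\qquad y(\pi(u))=\sum_v\sigma\big(y(v)-|v-\pi(u)|\big).
$$
So all the addressed words are fetched in $O(J)$ layers, and a round takes $O(T^2)$ layers.

In both cases the output bits are converted to real numbers in $O(T)$ layers. Truncation does not increase the error, and on the failure event the squared error of each output is at most $4F^2$. The claimed bound thus holds on average over $\zeta$, and hence for some fixed $\zeta$.
\end{proof}

\subsection*{Proofs of Theorems \ref{th:main} and \ref{th:class}}
The argument is that of complexity regularization (Barron, 1991), applied to the sets $\cN_R$. Let $\Delta_g=\ell(Y,g(\bX))-\ell(Y,g^*(\bX))$, so that $\mE\Delta_g=\cE(g)$. We first find $c_1=c_1(F,\nu)>0$ such that every $g$ bounded by $F$ satisfies
\begin{equation}\label{eq:mgf}
\mE e^{-c_1\Delta_g}\le1-c_1\cE(g)/2\le e^{-c_1\cE(g)/2}.
\end{equation}
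For the quadratic loss, $\Delta_g=h^2-2\xi h$ with $h=(g-g^*)(\bX)$ and $|h|\le2F$. If $c_1\le\min\{1/(8\nu^2),2/(9F^2)\}$, then $\mE(e^{-c_1\Delta_g}|\bX)\le e^{-3c_1h^2/4}\le1-c_1h^2/2$.

For the logistic loss, $|\Delta_g|\le4F$ and $\mE e^{-\Delta_g}=1$. Hence $\cE(g)=\mE(e^{-\Delta_g}-1+\Delta_g)\ge e^{-4F}\mE\Delta_g^2/2$. For $c_1\le1$, Taylor's formula then gives $\mE e^{-c_1\Delta_g}\le1-c_1\cE(g)+c_1^2e^{8F}\cE(g)$, and we take $c_1=e^{-8F}/2$.

By (\ref{eq:mgf}) and independence, the variable
$$
\Psi=\sum_{R=1}^\infty\frac{e^{-R}}{|\cN_R|}\sum_{f\in\cN_R}\exp\big\{c_1n\big(\cE(f)/2-\mP_n\Delta_f\big)\big\}
$$
has $\mE\Psi\le1$. Each summand is at most $\Psi$, so for all $R$ and $f\in\cN_R$,
$$
\cE(f)/2\le\mP_n\Delta_f+\frac{R+\ln|\cN_R|+\ln(1+\Psi)}{c_1n}.
$$
Given $\Theta$, take $R=\lfloor\|\Theta\|_1\rfloor+1$ and the approximant $f\in\cN_R$ from Lemma \ref{lem:entropy} with $\alpha=1$. Then
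$$
|\Delta_{g_\Theta}-\Delta_f|\le\rho:=U\big(1/n+2F\,I(\|\bX\|_\infty>N^2)\big),
$$
where $U=4F+2|\xi|$ for the quadratic loss and $U=2$ for the logistic loss. As $P(\|\bX\|_\infty>N^2)\le d/N^4\le n^{-2}$, the Cauchy--Schwarz inequality gives $\mE\rho\le C/n$. Consequently, for $C_0$ large enough and simultaneously for all $\Theta$,
$$
\cE(g_\Theta)/2\le\mP_n\Delta_{g_\Theta}+\lambda\|\Theta\|_1+C\frac{m^2\ln^2n+\ln(1+\Psi)}{n}+\mP_n\rho .
$$
Apply this at $\widehat\Theta$. By (\ref{eq:lasso}), the sum of the first two terms on the right is at most its value at any fixed $\Theta$. Taking expectations proves (\ref{eq:oracle}).

For both losses, $\cE(g)\le CK^{-1}\sum_k\|g_k-g_k^*\|^2_{L_2(\mP_X)}$. For the logistic loss this holds because the Hessian of $\ln\sum_ke^{g_k}$ on $[-F,F]^K$ is at most $e^{2F}/K$ times the identity. Now take the program of Lemma \ref{lem:sim}. If $D\le L$, then (\ref{eq:cost}) gives $\lambda\|\Theta\|_1\le Cm^2D^2/n\le C(B+m^2T^6)/n$, and (\ref{eq:main}) follows from (\ref{eq:oracle}) because $T>\ln n$. If $D>L\ge\sqrt n$, then $B+m^2T^6\ge cn$, and (\ref{eq:main}) holds because $\cE(\hg)\le C$.

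Finally, let $\widehat p$ and $p^*$ be the class probabilities defined by $\hg$ and $g^*$. Since $\widehat p_{\widehat\eta}\ge\widehat p_{\eta^*}$, Pinsker's inequality gives $p^*_{\eta^*}-p^*_{\widehat\eta}\le\|\widehat p-p^*\|_1\le\sqrt{2KL(p^*,\widehat p)}$ pointwise. Jensen's inequality yields the misclassification bound. The remaining claims of Theorem \ref{th:class} follow by inserting into (\ref{eq:main}) the codes built in the next two proofs. \qed

\subsection*{Proof of Theorem \ref{th:sparse}}
Here and below we use the standard fact that a polynomial-time computation on $k$ bits can be done by a circuit with $k^{O(1)}$ gates.

(a) We may assume $S\le n$. Rounding the weights and inputs of $g$ to $b$ digits after the point changes its outputs on $\|\bx\|_\infty\le N$ by at most $2^{-b}n^{CL_0}$, since each layer has Lipschitz constant at most $n^C$. This is at most $1/n$ for $b=\lceil C'L_0\ln n\rceil$. Let $b_0\le b$ be the number of digits after the point actually needed for the rounded weights.

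Write the rounded network as an acyclic graph with $O(S)$ nodes and depth $O(L_0\ln n)$. Each node is an input coordinate, a constant, a product of a node and a weight, a sum of two nodes, or the positive part of a node. The table lists the type, operands and weight of each node in records of equal length. It also holds a sorted list of the at most $S$ outputs that are not identically zero, with their nodes. Thus $B=O(S(b_0+\ln n))$. If $B>n$, the claim is trivial. Otherwise there are at most $N$ nodes, and we assign node $u$ to word $u$.

Every word retains its initial data. It first reads its record bit by bit. It then recomputes its value from its operands $O(L_0\ln n)$ times. By induction, all nodes of depth at most $i$ are correct after $i$ repetitions. The correct values have $O(L_0b)$ bits, and overflows in the others are ignored. Word $k-1$ finds its output node by binary search, and truncates and rounds the value. The order is $T\le C\ln^{c}n$ with an absolute $c$. Now apply (\ref{eq:main}), with $b_0\le b$ in general and $b_0\le c_0\ln n$ for the last claim.

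(b) We adapt the construction of Bartlett {\em et al.} (2019). For a small $c>0$ let $q=\lfloor cS\rfloor$, $r=\lfloor c\ln n\rfloor$ and $V=qr^2$. Let $z=VX$ be uniform on $\bigcup_{u=0}^{V-1}[u,u+1/2]$. On this set $I(z\ge a)=\sigma(2(z-a)+1)-\sigma(2(z-a))$ for integers $a$. Given $w\in\{0,1\}^V$, let $y_i$ store its suffix starting at $ir^2$. With $O(q)$ weights compute
$$
y=y_0+\sum_{i=1}^{q-1}(y_i-y_{i-1})I(z\ge ir^2),\qquad z'=z-r^2\sum_{i=1}^{q-1}I(z\ge ir^2).
$$
Repeat $r$ times: if $z'\ge r$, remove $r$ bits from $y$ and subtract $r$ from $z'$. Then repeat $r$ times the same step with one bit in place of $r$ bits. The conditional updates are done as in Lemma \ref{lem:table}.

Removing $r$ bits is affine on each of $2^r$ intervals that are at least $3^{-r}$ apart. It therefore extends to a continuous piecewise linear map with $O(2^r)$ pieces and slopes at most $3^r$ in absolute value, which needs one hidden layer. The first remaining bit is $w_{\lfloor z\rfloor}$. Multiply it by $\delta=\sqrt{V/n}$.

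This network has depth $O(r)$ and $O(q+r2^r)$ weights, each at most $n$ in absolute value. Its values lie in $[0,\delta]$. So it belongs to the class for small $c$ and large $n$. Changing one bit of $w$ gives squared distance $\delta^2/V$ and Kullback--Leibler divergence $1/(2\nu^2)$ between the laws of the sample. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) bounds the minimax risk below by a constant times $\delta^2\asymp S\ln^2n/n$. \qed

\subsection*{Proof of Theorem \ref{th:rates}}
Multiscale codes of optimal length are classical (see Birg\'e and Massart, 2000), and Siegel (2023) used sparse coding of coefficients for deep networks. We need a version with a short sequential decoder.

\begin{lemma}\label{lem:besov}
Let $g$ lie in a fixed ball of $B^s_{p,\infty}([0,1]^d)$, where $1\le p<v\le\infty$ and $\theta=s-d/p+d/v>0$. Let $0<\epsilon<1/2$, $N\ge C\epsilon^{-d/s}$ and $b\ge C\ln N$. There are a function $\widetilde g$ with $\|g-\widetilde g\|_{L_v}\le C\epsilon$ and a sequential decoder with $B\le C\epsilon^{-d/s}$ and $T\le b^C$ that returns $\widetilde g(\bx)$ within $\epsilon$ from any input within $2^{-b}$ of $\bx\in[0,1]^d$.
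\end{lemma}
\begin{proof}
Let $\phi$ be the tensor product cardinal B-spline of a fixed order greater than $s+2$. By the atomic decomposition of DeVore and Popov (1988), see also Suzuki (2019, Lemma 2),
$$
g=\sum_{j\ge0}\sum_kc_{jk}\,\phi(2^j\cdot-k)\ \ \text{in }L_p,\qquad\|c_j\|_p\le C2^{j(d/p-s)},
$$
with $\asymp2^{jd}$ indices $k$ at level $j$. At each point only $O(1)$ splines of a level are nonzero.

{\em Quantization.} Put $j_0=\lceil s^{-1}\log_2(1/\epsilon)\rceil$. Let $\delta_j$ be the largest power of two not exceeding
$$
\epsilon\,2^{-(j_0-j)}\ \ (j\le j_0),\qquad\epsilon\,2^{(j-j_0)(d/p-s+\theta/2)}\ \ (j>j_0).
$$
Round $c_{jk}$ towards zero to $\delta_jz_{jk}$ with integers $z_{jk}$, and let $\widetilde g$ be the resulting sum. For $j\le j_0$ the $L_v$-error of level $j$ is at most $C\delta_j$. For $j>j_0$ each rounding error is at most $\min(|c_{jk}|,\delta_j)$, so the error of the level is at most
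$$
C2^{-jd/v}\delta_j^{1-p/v}\|c_j\|_p^{p/v}\le C\delta_j^{1-p/v}2^{-jsp/v}\le C\epsilon\,2^{-(j-j_0)\theta/2}.
$$
Summing over $j$ gives $\|g-\widetilde g\|_{L_v}\le C\epsilon$.

{\em Tables.} Number the indices of level $j$ lexicographically. List the nonzero $z_{jk}$, recording for each its value and the gap from the previous index. Use a prefix code with $O(\ln(1+|z|))$ bits for a nonzero integer $z$, such as the Elias code with a sign bit. Let $B_j$ be the length of the list.

For $j\le j_0$ the gaps sum to $O(2^{jd})$ and the average of $|z_{jk}|$ is $O(2^{(j_0-j)(s+1)})$. By Jensen's inequality, $B_j\le C2^{jd}(1+j_0-j)$. For $j>j_0$,
$$
\sum_k|z_{jk}|^p\le\|c_j\|_p^p/\delta_j^p\le U_j:=C2^{j_0d-(j-j_0)\theta p/2}.
$$
So there are at most $U_j$ entries, and their values take $O(U_j)$ bits. By concavity the gaps take $O(U_j\ln(1+C2^{jd}/U_j))=O(U_j(1+j-j_0))$ bits. In both cases
\begin{equation}\label{eq:Bj}
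B_j\le C2^{j_0d}\,2^{-c|j-j_0|}.
\end{equation}
Levels with $U_j<1$ are empty. Hence there are $O(j_0)$ levels, every entry takes $O(j_0)$ bits, and $\widetilde g$ has Lipschitz constant at most $\epsilon^{-C}$.

{\em Decoder.} Cut each list into blocks of $j_0^3$ entries. In a separate table, the directory, record the first index and the address of each block in fields of equal length. The directory has $O(B_j/j_0^2+j_0)$ bits. A given $z_{jk}$ is found by a binary search with $O(j_0)$ reads of the directory, followed by one read of $O(j_0^4)$ bits of the list. These reads contribute $O(\sqrt{B_j}+j_0^{3/2})$ to $\sqrt B$.

The decoder projects its input on the cube and looks up the $O(1)$ relevant coefficients of each level. It evaluates $\widetilde g$ in rational arithmetic and rounds the result. With dummy reads, the order in which the tables are read does not depend on the input. By (\ref{eq:Bj}), $\sqrt B\le C(2^{j_0d/2}+j_0^{5/2})\le C\epsilon^{-d/(2s)}$. All computations take time polynomial in $b$. The stated accuracy follows from the Lipschitz bound.
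\end{proof}

Take $n$ large, $\epsilon=n^{-1/(2+\tau)}$ and $b=\lceil C\ln n\rceil$. We claim that every $g^*\in\cal G$ has a sequential $(C\epsilon,C\epsilon^{-\tau},\ln^Cn)$-code. Note that when a bounded number of decoders are run one after another, their values of $\sqrt B$ add up and the order remains a power of $\ln n$.

{\em H\"older balls} embed in $B^s_{p,\infty}$ with a finite $p>\max(1,d/s)$. Apply Lemma \ref{lem:besov} with $v=\infty$. The error is uniform, so the design is arbitrary.

{\em Sobolev and Besov balls} embed in $B^s_{p',\infty}$ for some $1\le p'<2$ with $s>d/p'-d/2$. Apply Lemma \ref{lem:besov} with $v=2$ and use the bound on the density.

{\em Piecewise smooth functions.} Code each $g_i$ with uniform error $C\epsilon$ and each boundary function $\psi$ with uniform error $C\epsilon^2$. The length is $O(\epsilon^{-d/s}+\epsilon^{-2(d-1)/\beta})$. Membership in the sets $R_i$ is decided correctly outside the strips $|x_j-\psi(\bx_{-j})|\le C\epsilon^2$. These strips have probability $O(\epsilon^2)$, and the error on them is bounded.

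{\em Compositions.} Rescale the intermediate boxes to unit cubes. Code the components of $g_l$ with uniform error $C\epsilon_l$, where $\epsilon_l=\epsilon^{s_l/s_l^*}$. Run the decoders in turn, projecting intermediate values on the cubes. The error $e_l$ after stage $l$ satisfies $e_1\le C\epsilon_1$ and $e_l\le C\epsilon_l+Ce_{l-1}^{\min(s_l,1)}$. Hence $e_q\le C\sum_l\epsilon_l^{s_l^*/s_l}\le C\epsilon$. The length is $O(\sum_l\epsilon_l^{-t_l/s_l})=O(\epsilon^{-\tau})$.

This proves the claim. A sequential code gives a parallel one of no greater length and of order $T^{O(1)}$: concatenate the tables, and let the first $K$ words run the decoder, reading one bit or feature per round. So (\ref{eq:main}) applies to both networks. Its first two terms are $O(n^{-2/(2+\tau)})$, and the third is of smaller order because $2\gamma<\tau/(2+\tau)$. \qed

\medskip
For the bounds of Section \ref{sec:analytic}, split the cube into a fixed number of small dyadic cubes. By Cauchy's estimates, on each of them a Taylor polynomial of degree $O(\ln n)$ has error at most $1/n$. It has $O(\ln^dn)$ coefficients, and $O(\ln n)$ bits suffice for each. A sequential decoder can keep them in its circuits, with $B=0$ and $T\le C(\ln n)^{c(d)}$. A parallel decoder keeps them in a table with $B=O(\ln^{d+1}n)$, assigns one word to each monomial and adds along a binary tree. Then $T\le C\ln^cn$ with an absolute $c$. Apply (\ref{eq:main}).

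\subsection*{Proof of Theorem \ref{th:nec}}
Put $V_n=n^{1/(2s+1)}$, so that the risk is at most $C_*V_n/n$ by assumption. We must show that $\lambda_n\asymp V_n^{(1-\alpha)/2}/n$. Let $A$ be a large constant. We use the uniform design on $\{u/V:0\le u<V\}$, where $V\asymp V_n$ is a power of two, and we take $n$ large.

{\em Lower bound on $\lambda_n$.} Take $V\in[AV_n,2AV_n)$ and $g^*=0$. Put $Z_u=n^{-1}\sum_i\xi_iI(X_i=u/V)$. Then $\sum_u\mE Z_u^2=\nu^2/n$. Conditioning on the design shows that $\sum_u\mE|Z_u|\ge\delta:=c\sqrt{V/n}$, with $c$ independent of $A$.

By Lemma \ref{lem:table} and (\ref{eq:cost}), the values $\delta\,{\rm sign}(Z_u)$ are realized by a network with $O(\sqrt V)\le L$ layers and $\|\Theta\|_1\le CV^{(1+\alpha)/2}$. Comparing $\widehat\Theta$ with this network in (\ref{eq:lasso}) gives
$$
-2\sum_u\hg(u/V)Z_u\le\delta^2-2\delta\sum_u|Z_u|+C\lambda_nV^{(1+\alpha)/2}.
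$$
Take expectations and use the Cauchy--Schwarz inequality on the left:
$$
c^2\frac Vn-C\lambda_nV^{(1+\alpha)/2}\le2\sqrt{\frac{VC_*V_n}{n}}\,\frac{\nu}{\sqrt n}\le2\nu\sqrt{\frac{C_*}{A}}\,\frac Vn .
$$
For large $A$ this yields $\lambda_n\ge c'V_n^{(1-\alpha)/2}/n$.

{\em Upper bound on $\lambda_n$.} Take $V\in(V_n/(2A),V_n/A]$ and $\delta=cV^{-s}$. For small $c$, sums of disjoint smooth bumps show that the H\"older ball contains an interpolant $g^*$ of each of the $2^V$ patterns $\pm\delta$ on the design points. Since $\delta^2\ge c^2A^{2s}V_n/n$, the risk is at most $\delta^2/64$ for large $A$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant over repeated design points, and let ${\bf Y}=(Y_1,\ldots,Y_n)$. Comparing $\widehat\Theta$ with $\Theta=0$ gives $\lambda_n\|\widehat\Theta\|_1\le\|\Pi{\bf Y}\|_2^2/n$. Hence
$$
\lambda_n\mE\|\widehat\Theta\|_1\le\delta^2+\nu^2V/n\le C_AV_n/n .
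$$
By Markov's inequality, with positive probability both $\|\hg-g^*\|_{L_2(\mP_X)}\le\delta/4$ and $\|\widehat\Theta\|_1\le R:=1+4C_AV_n/(n\lambda_n)$.

So every pattern is within $\delta/4+1/n\le\delta/2$ of some $f\in\cN_R$ in $L_2(\mP_X)$, and its signs differ from those of $f$ at no more than $V/4$ points. By Hoeffding's inequality, one $f$ serves at most $2^Ve^{-V/8}$ patterns. Lemma \ref{lem:entropy} now gives $V/8\le C(R^{2/(1+\alpha)}+\ln^2n)$. Hence $R\ge cV^{(1+\alpha)/2}$, that is, $\lambda_n\le CV_n^{(1-\alpha)/2}/n$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abramovich, F. (2023). Statistical learning by sparse deep neural networks. arXiv preprint.

Barron, A.R. (1991). Complexity regularization with application to artificial neural networks. In {\em Nonparametric Functional Estimation and Related Topics}, Kluwer.

Barron, A.R. and Cover, T.M. (1991). Minimum complexity density estimation. {\em IEEE Trans. Inform. Theory} {\bf 37}.

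Bartlett, P.L., Harvey, N., Liaw, C. and Mehrabian, A. (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. {\em J. Mach. Learn. Res.} {\bf 20}.

Birg\'e, L. and Massart, P. (2000). An adaptive compression algorithm in Besov spaces. {\em Constr. Approx.} {\bf 16}.

DeVore, R.A. and Popov, V.A. (1988). Interpolation of Besov spaces. {\em Trans. Amer. Math. Soc.} {\bf 305}.

Donoho, D.L. and Johnstone, I.M. (1998). Minimax estimation via wavelet shrinkage. {\em Ann. Statist.} {\bf 26}.

Imaizumi, M. and Fukumizu, K. (2022). Advantage of deep neural networks for estimating functions with singularity on hypersurfaces. {\em J. Mach. Learn. Res.} {\bf 23}.

Jacot, A. (2025). Deep learning as a convex paradigm of computation: minimizing circuit size with ResNets. arXiv:2511.20888.

Lai, Y., Sun, D. and Wang, Y. (2026). Approximation of analytic functions by ReLU neural networks with adjustable depth and width. arXiv:2607.10589.

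Liu, R., Boukai, B. and Shang, Z. (2022). Optimal nonparametric inference via deep neural network. {\em J. Math. Anal. Appl.} {\bf 505}.

Lu, J., Shen, Z., Yang, H. and Zhang, S. (2021). Deep network approximation for smooth functions. {\em SIAM J. Math. Anal.} {\bf 53}.

Mu\c{s}at, T. (2026). Minimum neural weight norm = Kolmogorov complexity. arXiv:2605.10878.

Nagler, T. (2026). Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693.

Nagler, T. and Langer, S. (2026). Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension. arXiv:2602.03539.

Ohn, I. and Kim, Y. (2022). Nonconvex sparse regularization for deep neural networks and its optimality. {\em Neural Comput.} {\bf 34}.

Ou, W. and B\"olcskei, H. (2024). Covering numbers for deep ReLU networks with applications to function approximation and nonparametric regression. arXiv:2410.06378.

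Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. {\em Ann. Statist.} {\bf 48}.

Siegel, J.W. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. {\em J. Mach. Learn. Res.} {\bf 24}.

Siegelmann, H.T. and Sontag, E.D. (1995). On the computational power of neural nets. {\em J. Comput. System Sci.} {\bf 50}.

Stone, C.J. (1982). Optimal global rates of convergence for nonparametric regression. {\em Ann. Statist.} {\bf 10}.

Suzuki, T. (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. {\em ICLR}.

Taheri, M., Xie, F. and Lederer, J. (2021). Statistical guarantees for regularized neural networks. {\em Neural Networks} {\bf 142}.

Tsybakov, A.B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.

Yang, Yuhong (1999). Minimax nonparametric classification, Part I: rates of convergence. {\em IEEE Trans. Inform. Theory} {\bf 45}.

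Yang, Yunfei and Fan, J. (2026). Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152.

Yarotsky, D. (2018). Optimal approximation of continuous functions by very deep ReLU networks. {\em COLT}.

Yu, F. and Koltun, V. (2016). Multi-scale context aggregation by dilated convolutions. {\em ICLR}.

Zhang, K. and Wang, Y.-X. (2023). Deep learning meets nonparametric regression: are weight-decayed DNNs locally adaptive? {\em ICLR}.
\par}

\end{document}
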